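# Artificial critical points of automatic differentiation and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolte and Pauwels proved that gradient descent on a log-exp program avoids artificial critical points for almost every initial point and almost every scaling of the step sizes. Known extensions require two derivatives almost everywhere. We study how much smoothness is needed. In every dimension $p\ge2$ we construct a program with two $C^1$ branches on which, with probability arbitrarily close to one, the method stops after four steps at a single noncritical point. The gradient can have modulus of continuity $(\log 1/t)^{-A}$ for any $A$. In contrast, Hölder gradients suffice for avoidance in dimension at most two, and in all dimensions under the tube form of the Kakeya conjecture. Conversely, Hölder avoidance in all dimensions implies the upper Minkowski form of that conjecture. Under a logarithmic form of the conjecture, our examples give the exact threshold.

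## 1 Introduction

Automatic differentiation (AD) differentiates the branch of a program that is executed. At a branching point, its output can be unrelated to the function being computed. Bolte and Pauwels [4] modelled this with selection derivatives and showed that the stochastic gradient method is almost never affected. Their proof uses second derivatives, although the algorithm does not. We ask how far the smoothness assumption can be lowered.

### 1.1 What does a random step size protect against?

**A program with one trap:** Let $f$ be $C^1$ with $\nabla f(z)\neq0$. The program

$$P_{f,z}:\qquad \text{if } x=z \text{ return the constant } f(z),\quad \text{else return } f(x)$$

computes $f$, but AD returns $0$ at $z$. This is a variant of the "zero" example of [4]. The point $z$ is an *artificial critical point*: gradient descent stays there forever if it ever lands there.

**Two random choices:** In [4, Theorem 4] the steps are $c\alpha_k$, and both the scale $c$ and the initial point $x_0$ are generic. For $f\in C^2(\mathbb R^p)$, the matrix $I-c\alpha_k\nabla^2f(x)$ is singular for at most $p$ values of $c$. Hence, for almost every $c$, each step pulls null sets back to null sets, and $z$ is almost never visited.

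**The scale is drawn only once:** To jump from $x\ne z$ onto $z$, the gradient at $x$ must equal $(x-z)/(c\alpha_k)$. So the position $x$ must determine $c$. This would be impossible if $c$ were redrawn from a continuous law at each step. With a single draw, the first step can record $c$ in the position of the iterate, and later steps can read it.

**Theorem 1 (Four steps into a trap).** *Let $p\ge2$ and $A,\varepsilon>0$. Fix positive numbers $(\alpha_k)$ and any probability law for $(c,x_0)$ on $(0,1]\times\mathbb R^p$. There are a compactly supported $f\in C^1(\mathbb R^p)$ and a point $z$ with $\nabla f(z)\ne0$ such that*

$$|\nabla f(x)-\nabla f(x')|\le C\Big(\log\frac1{|x-x'|}\Big)^{-A}\qquad(0<|x-x'|\le 1/2),$$

*and such that, with probability at least $1-\varepsilon$, gradient descent on $P_{f,z}$ with steps $c\alpha_k$ satisfies $x_k=z$ for all $k\ge4$.*

### 1.2 Contribution and related work

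**Traps:** We construct such examples for every modulus of continuity having an iterate that dominates a power of $1/\log(1/t)$ (Theorem 2). This result is unconditional.

**Avoidance:** We derive avoidance in $\mathbb R^p$ from Kakeya estimates in $\mathbb R^{p+1}$ (Theorem 3). In the plane, the Wang–Zahl theorem [17] then gives avoidance for every Hölder exponent. Theorem 4 shows that the Kakeya problem cannot be bypassed in general dimension.

**Related work:** Avoidance was proved for functions that are $C^2$ near almost every point by Bianchi, Hachem and Schechtman [3], and for more general methods by Xiao, Hu and Toh [18]. Huot, Lew, Mansinghka and Staton [9] treat piecewise analytic programs, and give counterexamples in which only one of $c$ and $x_0$ is random. The closest recent result is Traoré's [16, Theorem 4.3], for non-definable pieces of class at least $C^2$ with a null interface.

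These results rest on the pullback property for null sets described above, known as the Luzin $N^{-1}$ property; see also [12]. That property fails for Hölder gradients (Remark 1), so a different argument is needed. We know of no earlier counterexample with both random choices, and no earlier link between this question and the Kakeya problem.

Three tools are borrowed. The compression of lines in Proposition 2 adapts the constructions of Nikodym and Davies [13, 6]; see [10] for quantitative relatives. Proposition 4 is a variant of Alberti's Lusin theorem for gradients [1]; see [2, 11] for Hölder versions and general measures. The projective map in Appendix B is the usual link between the Nikodym and Kakeya problems [15].

**Notations.** We write $|E|$ for Lebesgue measure and $N_\delta(E)$ for the open $\delta$-neighborhood of $E$. For a vector field $v$, set $\Phi_v(c,x)=(c,x+cv(x))$. Constants $C$ may change from line to line. The proofs are in the appendices.

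## 2 Selections with bricks of limited smoothness

**Definition 1 (Modulus).** A *modulus* is an increasing homeomorphism $\omega$ of $[0,\infty)$, equal to the identity on $[1,\infty)$, whose *exponent* $\log\omega(t)/\log t$ is nondecreasing and at most $1$ on $(0,1)$. A $C^1$ function $g$ belongs to $C^{1,\omega}$ if $|\nabla g(x)-\nabla g(x')|\le C\omega(|x-x'|)$ on each bounded set.

Only the behavior near $0$ matters. The definition gives

$$\omega(t)\ge t,\qquad \omega(\lambda t)\le\lambda\omega(t),\qquad \omega(t^\lambda)\ge\omega(t)^\lambda\qquad(\lambda\ge1).\tag{1}$$

Compositions of moduli are moduli. We write $\omega_j$ for the $j$-th iterate of $\omega$, with $\omega_0=\mathrm{id}$.

**Definition 2 (Rough modulus).** A modulus is *rough of order* $r\ge1$ if, for some $A>0$, we have $\omega_r(t)\ge(\log1/t)^{-A}$ for all small $t$. It is *rough* if this holds for some $r$.

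**Examples:** The modulus $(\log1/t)^{-A}$ is rough of order 1, and $\exp(-(\log\log1/t)^A)$ is rough of order 2. The Hölder moduli $t^\theta$ and the moduli $\exp(-(\log1/t)^\theta)$, $0<\theta\le1$, are not rough.

The exponent of a rough modulus tends to $0$ at $0$. Otherwise $\omega(t)\le t^\theta$ for some $\theta>0$, and so $\omega_r(t)\le t^{\theta^r}$.

As in [4], a *selection* is a continuous function $f(x)=g_{\sigma(x)}(x)$ with finitely many *bricks* $g_j$. Its selection gradient is $\widehat\nabla f(x)=\nabla g_{\sigma(x)}(x)$. We allow any Borel index $\sigma$ and any bricks in $C^1(\mathbb R^p)$. For selections $f_1,\dots,f_M$ with mean $J$, the algorithm is

$$x_{k+1}=x_k-\frac{c\alpha_k}{\#I_k}\sum_{i\in I_k}\widehat\nabla f_i(x_k),\qquad \emptyset\ne I_k\subset\{1,\dots,M\}.\tag{2}$$

Let $\Sigma$ be the set of points where two bricks of the same $f_i$ have equal values and different gradients. It is a finite union of $C^1$ hypersurfaces. By continuity, the bricks of $f_i$ used near a point $x$ all take the value $f_i(x)$ at $x$. So outside $\Sigma$ every $f_i$ is differentiable and $\widehat\nabla f_i=\nabla f_i$.

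**Definition 3 (Safe modulus).** A modulus $\omega$ is *safe in dimension $p$* if the following holds for all selections on $\mathbb R^p$ with $C^{1,\omega}$ bricks and all positive $(\alpha_k)$. For almost every $(c,x_0)\in(0,1]\times\mathbb R^p$, no iterate of (2) belongs to $\Sigma$, whatever the mini-batches.

**Proposition 1 (Safety gives Clarke critical limits).** *Suppose the bricks are in $C^{1,\omega}$ with $\omega$ safe, and the Clarke critical values of $J$ have empty interior. Let $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and let the $I_k$ be independent and uniform. Then, for almost every $(c,x_0)$ for which (2) is almost surely bounded, its accumulation points are almost surely Clarke critical.*

## 3 Rough bricks: the iterates can learn the scale

**Theorem 2 (Rough moduli are not safe).** *Let $p\ge2$ and let $\omega$ be rough of order $r$. Fix $\varepsilon>0$, positive $(\alpha_k)$, and any probability law for $(c,x_0)$ on $(0,1]\times\mathbb R^p$. There are a compactly supported $f\in C^{1,\omega}$, whose critical values form a null set, and a point $z$ with $\nabla f(z)\neq0$, such that (2) applied to $P_{f,z}$ satisfies*

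$$\mathbb P\big(x_k=z\text{ for all }k\ge2r+2\big)\ge1-\varepsilon .$$

Theorem 1 is the case $r=1$. For bounded steps, compact support makes every trajectory bounded. So the example meets the boundedness and critical value assumptions of Proposition 1.

The construction follows the pair (scale, current iterate). Fix $d\in(0,1/4]$. A *cloud* is a compact set $G\subset[4d,1]\times\mathbb R^p$ carrying a Borel measure $\mu$ of mass at most $1$. Its *base* is its projection on $\mathbb R^p$. An *$\varepsilon$-subcloud* is a compact $G'\subset G$ with $\mu(G\setminus G')\le\varepsilon$. A cloud is *standard* if $p=2$ and its base lies in $[-d,d]^2$.

**Definition 4 (Readable cloud).** Let $\varphi$ be increasing near $0$, with $\varphi(0)=0$. A cloud is *$\varphi$-readable* if there are $C,\theta>0$ such that

$$|c-c'|\le C\varphi(|x-x'|)^\theta$$

for all its points $(c,x),(c',x')$ with $|x-x'|$ small enough.

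In the next three statements, $\varepsilon>0$ is arbitrary.

**Proposition 2 (Recording the scale).** *Every standard cloud has an $\varepsilon$-subcloud $G'$, and a $\frac13$-Hölder function $V$ on the base of $G'$, such that $\Phi_{(1,V)}(G')$ is $\Lambda$-readable, where $\Lambda(t)=1/\log\log(1/t)$.*

This record sits at very fine scales. Each further step can enlarge them by one application of $\omega$.

**Proposition 3 (Magnifying the record).** *Let $\omega$ be rough and let $\varphi$ be a modulus. Every standard $(\varphi\circ\omega)$-readable cloud has an $\varepsilon$-subcloud $G'$, and a function $V$ on the base of $G'$ with $|V(x)-V(x')|\le C\omega(|x-x'|)^4$, such that $\Phi_{(1,V)}(G')$ is $\varphi$-readable.*

**Proposition 4 (From fields to gradients).** *Let $\nu$ be a finite Borel measure on a compact set $X\subset\mathbb R^p$, and let $U\supset X$ be open. Let $v:X\to\mathbb R^p$ satisfy $|v(x)-v(x')|\le C\omega(|x-x'|)^4$ for a modulus $\omega$. There are a compact $X'\subset X$ with $\nu(X\setminus X')\le\varepsilon$ and a function $g\in C^{1,\omega}$, compactly supported in $U$ and $C^\infty$ outside $X'$, such that $\nabla g=v$ on $X'$.*

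Once $c$ is a Hölder function of the position, the field $(z-x)/c$ completes the construction.

**Remark 1.** (a) The slices of a readable cloud at different values of $c$ are disjoint, so all but countably many are null. Apply Propositions 2 and 4 to Lebesgue measure on $[\frac12,1]\times[-\frac18,\frac18]^2$. This gives $g$ with $\frac1{12}$-Hölder gradient such that $x\mapsto x-c\nabla g(x)$ fails the Luzin $N^{-1}$ property for a set of $c$ of positive measure.

(b) In the proof of Theorem 2, $f$ can be any smooth function near $z$. One can therefore also make *exact* gradient descent stop at a nondegenerate local maximum with probability at least $1-\varepsilon$.

## 4 Avoidance and the Kakeya problem

### 4.1 Kakeya estimates imply avoidance

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. Consider families $\mathbb T$ of $\delta$-tubes in the unit ball of $\mathbb R^q$ with $\delta$-separated directions, and measurable sets $Y(T)\subset T$ with $|Y(T)|\ge\lambda|T|$. We are interested in the inequality

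$$\Big|\bigcup_{T\in\mathbb T}Y(T)\Big|\ \ge\ \frac{\lambda^K}{\Theta(\delta)}\sum_{T\in\mathbb T}|T|\tag{3}$$

for all such data and all small $\delta$, in two forms:

- $(\mathrm K_q)$: for every $\varepsilon>0$ there is $K\ge1$ such that (3) holds with $\Theta(\delta)=\delta^{-\varepsilon}$.
- $(\mathrm K_q^{\log})$: there is $K\ge1$ such that (3) holds with $\Theta(\delta)=(\log1/\delta)^K$.

The first is a standard form of the Kakeya conjecture, and $(\mathrm K_3)$ is [17, Theorem 1.2]. Córdoba's planar bound $\|\sum\mathbf 1_T\|_2^2\le C\log(1/\delta)\sum|T|$ [5] gives $(\mathrm K_2^{\log})$ by Cauchy–Schwarz.

We treat the remaining cases as hypotheses. The best known constructions lose only a power of the logarithm and are conjectured to be optimal [8]. The preprint [14] announces the Hausdorff dimension conjecture in $\mathbb R^4$; we do not use it.

**Theorem 3 (Avoidance without second derivatives).**

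1. *If $(\mathrm K_{p+1})$ holds, every Hölder modulus is safe in dimension $p$.*
2. *If $(\mathrm K^{\log}_{p+1})$ holds, every modulus that is not rough is safe in dimension $p$.*

Theorems 2 and 3 together give the following.

**Corollary 1 (The threshold).** *In the plane, all Hölder moduli are safe and no rough modulus is. On the line, every modulus that is not rough is safe. If $p\ge2$ and $(\mathrm K^{\log}_{p+1})$ holds, a modulus is safe in dimension $p$ if and only if it is not rough.*

### 4.2 Avoidance implies a Kakeya estimate

A Kakeya set is a compact set containing a unit segment in every direction.

**Theorem 4 (Converse).** *If every Hölder modulus is safe in every dimension, then every Kakeya set in every dimension has full upper Minkowski dimension. It is enough to assume safety for two steps of gradient descent on the programs $P_{f,z}$.*

Thus the extension of the Bolte–Pauwels avoidance theorem to bricks with Hölder gradients lies between two standard forms of the Kakeya conjecture.

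## 5 Conclusion

Random initialization and one random scale do not protect AD from its artefacts when the branches are only $C^1$. In the plane, every Hölder modulus restores this protection and no power of the logarithm does. The examples are not definable, so they do not affect the guarantees for standard network architectures.

Three points remain unsettled. Hölder avoidance is conditional for $p\ge3$. The exact threshold is conditional for $p\ge2$. We also do not know whether rough moduli are safe on the line, since our construction uses two coordinates.

## A Construction of traps

We repeatedly use the following *discarding principle*. Suppose that, in a random construction, each fixed point of a cloud is bad with probability at most $\varepsilon/2$. By Fubini's theorem and inner regularity, some outcome admits an $\varepsilon$-subcloud without bad points. All the bad events below are jointly Borel in the point and the random parameters.

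### A.1 Aiming a line

Let $G$ be a standard cloud and write $x=(s,y)$. Suppose we are given:

- meshes $\rho_1,\rho_2,\dots$ with $\rho_{i+1}\le\rho_i/2$ and $\rho_1$ small in terms of $d$;
- Borel *data* $t_i(x)\in[2d,3]$ and $o_i(x)\in\mathbb R$;
- independent uniform variables $\xi_i\in[0,1)$, independent of the data.

We define lines $L_i^x$ through $x$, viewed as affine functions with slopes $V_i(x)$. The line $L_0^x$ is horizontal. At the $i$-th *correction*, round $L_{i-1}^x(t_i)$ up to the nearest point $h_i$ of the grid $\rho_i(\mathbb Z+\xi_i)+o_i$. Let $L_i^x$ be the line through $x$ and the *pivot* $(t_i,h_i)$. Thus

$$e_i:=h_i-L^x_{i-1}(t_i)\in[0,\rho_i),\qquad V_i=V_{i-1}+\frac{e_i}{t_i-s}.\tag{4}$$

Since $t_i-s\ge d$, the slopes lie in $[0,1]$ and converge to a limit $V(x)$. For $(c,x)\in G$, write

$$x^+=x+c(1,V(x))=(u,y^+),\qquad u=s+c\in[3d,2].$$

Then

$$|V-V_i|\le2\rho_{i+1}/d,\qquad |y^+-L_i^x(u)|\le2\rho_{i+1}/d.\tag{5}$$

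Call $x$ *stable* if $\rho_i^2\le e_i\le\rho_i-\rho_i^2$ for all $i$. Each $e_i$ is uniform on $[0,\rho_i)$, so $x$ is unstable with probability at most $4\rho_1$.

**Lemma 1.** *Suppose $x$ is stable, $x'$ has the same data as $x$ up to index $i$, and $|x-x'|\le\rho_i^3$. Then $|V(x)-V(x')|\le C(|x-x'|+\rho_{i+1})$, where $C$ depends only on $d$.*

**Proof:** If $L_l^x$ and $L_l^{x'}$ have the same pivot, their difference vanishes at $t_l$ and has size at most $2|x-x'|$ at $s$. Their slopes, and their values on $[-d,3]$, therefore differ by at most $C|x-x'|$. This conclusion also holds for $l=0$.

For $l<i$ we have $C|x-x'|\le C\rho_{l+1}^3<\rho_{l+1}^2$. By stability, the next pivots coincide too. By induction the $i$-th pivots coincide, and (5) concludes. ∎

### A.2 Proof of Proposition 2

Let $1/\delta_1$ be a large integer, and set

$$m_n=\delta_n^{-3},\qquad\delta_{n+1}=\delta_nm_n^{-m_n-1}.$$

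Let $\zeta_n$ and $\lambda_{n,S}$, for $n\ge1$ and $S\in\mathbb Z$, be independent and uniform on $[0,1)$. Label vertical strips by $S_n(x)=\lfloor s/\delta_n+\zeta_n\rfloor$.

We group the corrections into consecutive blocks. Block $n$ has corrections $j=0,\dots,m_n$, with

$$\rho_{n,j}=\delta_nm_n^{-j},\qquad t_{n,j}=2d+2j/m_n,\qquad o_{n,j}(x)=\lambda_{n,S_n(x)}(t_{n,j}-2d).$$

The following claim says that the lines issued from one strip occupy a small set.

**Claim.** *For each $n$ and $u\in[3d,2]$ there is a finite union of intervals $H_n(u)$, depending on the random parameters only through the $\xi_{n,j}$, with $|H_n(u)|\le C\delta_n^2$ and the following property. If $(c',x')\in G$ and $(u,\bar y)$ is within $\delta_{n+1}$ of $x'^+$, then*

$$\bar y\in H_n(u)+\lambda_{n,S_n(x')}(u-2d).$$

*Proof of the claim.* Drop the index $n$, and put $\Delta=2/m$ and $\lambda=\lambda_{n,S_n(x')}$. Subtract the affine function $\lambda(t-2d)$ from the lines of $x'$ in this block. The resulting lines $\tilde L_j$ have slopes $\tilde V_j\in[-1,1]$ and pivot heights $\tilde h_j\in\rho_j(\mathbb Z+\xi_j)$.

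We have $|\tilde h_0|\le1$ and $|\tilde h_1-\tilde h_0|\le\Delta+\rho_1$. Since $\Delta/\rho_1=2/\delta$, this allows at most $C\delta^{-2}$ pairs $(\tilde h_0,\tilde h_1)$.

For $j\ge1$ we have $\tilde h_j-\tilde h_{j-1}=\Delta\tilde V_{j-1}+e_j$ and $t_j-s'\ge\Delta$. So (4) gives

$$\tilde h_j-\tilde h_{j-1}-\Delta\tilde V_j=e_j\Big(1-\frac{\Delta}{t_j-s'}\Big)\in[0,\rho_j].\tag{6}$$

For $1\le j<m$ it follows that

$$\tilde h_{j+1}-2\tilde h_j+\tilde h_{j-1}\in[-\rho_j,\rho_{j+1}].$$

This leaves at most $m+2$ choices for $\tilde h_{j+1}$. None of these constraints involves $x'$ or $\lambda$. For $1\le j\le m$, the number of sequences $(\tilde h_0,\dots,\tilde h_j)$ satisfying them is at most

$$C\delta^{-2}(m+2)^{j-1}\le C\delta^{-2}m^{j-1}.$$

Take the least $j$ with $t_j\ge u$, so that $1\le j\le m$ and $|u-t_j|\le\Delta$. By (5), the number $\bar y-\lambda(u-2d)$ is within $C\rho_j$ of $\tilde L_j(u)$. By (6), $\tilde L_j(u)$ is within $\rho_j$ of

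$$\tilde h_j+(u-t_j)(\tilde h_j-\tilde h_{j-1})/\Delta .$$

Let $H_n(u)$ be the union, over all admissible sequences, of the intervals of radius $C\rho_j$ around these values. Its measure is at most $C\delta^{-2}m^{j-1}\cdot\delta m^{-j}=C\delta^2$. This proves the claim.

Call $(c,x)\in G$ bad if $x$ is unstable, or if for some $n$ one of the following holds:

- (a) $s/\delta_n+\zeta_n$ is within $\delta_n$ of an integer;
- (b) $y^+\in H_n(u)+\lambda_{n,S}(u-2d)$ for some $S\ne S_n(x)$ with $|S|\le1/\delta_n$.

For $S\neq S_n(x)$, neither $y^+$ nor $H_n(u)$ depends on $\lambda_{n,S}$. Since $u-2d\ge d$, event (b) has probability at most $C\delta_n^{-1}\delta_n^2$. Each point is thus bad with probability at most $C\delta_1$. For small $\delta_1$, the discarding principle gives $G'$.

*Regularity.* Number all corrections consecutively. Take $x,x'$ in the base of $G'$ with $\rho_{i+1}^3<|x-x'|\le\rho_i^3$, and let $n$ be the block containing $i$. Then $|s-s'|\le\delta_n^3$. Since (a) fails, the strip labels agree up to block $n$, and so do the data. Lemma 1 gives $|V(x)-V(x')|\le C|x-x'|^{1/3}$. Larger distances are covered by the boundedness of $V$.

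*Readability.* Take two points of $G'$ and put $\tau=|x^+-x'^+|$. If $\tau\le\delta_{n+1}$, the claim and the failure of (b) give $S_n(x)=S_n(x')$. Hence

$$|c-c'|\le|u-u'|+|s-s'|\le2\delta_n .$$

In particular $\tau=0$ forces $c=c'$. For small $\tau>0$, choose $n$ with $\delta_{n+2}<\tau\le\delta_{n+1}$. We have $\log(1/\delta_{l+1})\le\delta_l^{-4}$ for all $l$, so $\log\log(1/\tau)\le4\delta_n^{-4}$. Therefore $|c-c'|\le C\Lambda(\tau)^{1/4}$. ∎

### A.3 Proof of Proposition 3

By readability, $c$ and $u=s+c$ are continuous functions of $x$ on the base, so the data may depend on them. We write one binary digit of $c$ into each pivot.

Choose $B$ large in terms of $d$ and $\varepsilon$, and then $\kappa\le B^{-2}$ sufficiently small. Define $\eta_i$, $\beta_i$ and $\rho_i$ by

$$\eta_i=B^{-i},\qquad\varphi(\beta_i)=\kappa^i,\qquad\rho_i=\beta_i^4.$$

By (1), $\beta_i\le\kappa^i$ and $\beta_{i+1}\le\kappa\beta_i$. In particular $\rho_{i+1}\le\rho_i/B$.

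With $\zeta_0,\zeta_1,\dots$ independent and uniform on $[0,1)$, set

$$t_i=\eta_i\big(\lfloor u/\eta_i+\zeta_i\rfloor-2\big),\qquad b_i=\lfloor2^{i-1}(c+\zeta_0)\rfloor\bmod2,\qquad o_i=b_i\rho_i/2 .$$

Then $\eta_i\le u-t_i\le3\eta_i$, so $t_i\in[2d,3]$.

Call a point bad if it is unstable, or if for some $i\geq1$ one of the numbers $u/\eta_i+\zeta_i$ and $2^{i-1}(c+\zeta_0)$ is within $\eta_i$ of an integer. This has probability at most $C/B$, and the discarding principle gives $G'$.

*Regularity.* Take two points of $G'$ with $\beta_{n+1}<\omega(|x-x'|)\le\beta_n$, where $n\ge1$. Then $|x-x'|\le\kappa^n$, and readability gives $|c-c'|\le C\kappa^{n\theta}$. For small $\kappa$, independent of $n$, we get

$$|c-c'|+|s-s'|<\eta_n^2 .$$

Since the points are not bad, their data agree up to index $n$.

The exponent of $\omega$ tends to $0$, so for small $\kappa$ we also have $|x-x'|\le\omega(|x-x'|)^{12}\le\rho_n^3$. Lemma 1 yields

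$$|V(x)-V(x')|\le C(|x-x'|+\beta_{n+1}^4)\le C\omega(|x-x'|)^4 .$$

*Readability.* Take two points of $G'$ with $\tau=|x^+-x'^+|\le\rho_{n+1}$. Then $|u-u'|<\eta_n^2$, so their abscissae $t_i$ agree for $i\le n$. In this paragraph constants depend only on $d$. By (5), the affine functions $D_i=L_i^x-L_i^{x'}$ satisfy

$$|D_i(u)|\le C\rho_{i+1}\qquad(i\le n).\tag{7}$$

We show by induction on $i\le n$ that $h_i=h_i'$ and $b_i=b_i'$.

First, the slope of $D_i$ has size at most $C\rho_i/\eta_{i-1}$. For $i=1$ this follows from (4). For $i>1$, the function $D_{i-1}$ vanishes at $t_{i-1}$ by induction, and $u-t_{i-1}\ge\eta_{i-1}$. By (7), its slope has size at most $C\rho_i/\eta_{i-1}$. By (4), the slope of $D_i$ differs from it by at most $\rho_i/d$.

Since $u-t_i\le3\eta_i$, we obtain

$$|h_i-h_i'|=|D_i(t_i)|\le C\rho_{i+1}+C\rho_i\,\eta_i/\eta_{i-1}\le C\rho_i/B<\rho_i/2 .$$

But $h_i-h_i'\in\rho_i\big(\mathbb Z+(b_i-b_i')/2\big)$. Hence $h_i=h_i'$ and $b_i=b_i'$, which completes the induction.

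The numbers $c+\zeta_0$ and $c'+\zeta_0$ lie in $(0,2)$ and share the digits $b_1,\dots,b_n$. So $|c-c'|\le2^{1-n}$. Again $\tau=0$ forces $c=c'$. If $\rho_{n+2}<\tau\le\rho_{n+1}$, then (1) gives $\varphi(\tau)\ge\kappa^{4(n+2)}$. Therefore $|c-c'|\le8\varphi(\tau)^{\theta'}$, where $\kappa^{4\theta'}=1/2$. ∎

### A.4 Proof of Proposition 4

Let $\ell_n$ be the largest power of $2$ with $\omega(\ell_n)\le2^{-n}$. By (1), $\omega(\ell_n)\ge2^{-n-1}$. For $n\ge n_0$, consider the nested partitions into half-open cubes given by the grids $\zeta+\ell_n\mathbb Z^p$. For a cube $Q$ of generation $n$, let $Q^-$ be the concentric open cube scaled by $1-2^{-n}$.

If $\zeta$ is uniform in $[0,1)^p$, a given point misses all the $Q^-$ of generation $n$ with probability at most $p2^{-n}$. For large $n_0$ we can therefore fix $\zeta$ and a compact $X'\subset X$ with $\nu(X\setminus X')\le\varepsilon$, covered by the $Q^-$ in every generation.

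For each cube $Q$ meeting $X'$, choose $x_Q\in Q\cap X'$. Set $w_Q=v(x_Q)$ in generation $n_0$. In later generations set $w_Q=v(x_Q)-v(x_{\hat Q})$, where $\hat Q$ is the parent of $Q$. Then $|w_Q|\le C16^{-n}$.

Take smooth cutoffs $\chi_Q$ supported in the interior of $Q$, equal to $1$ on $Q^-$, with $|\nabla^j\chi_Q|\le C(2^n/\ell_n)^j$ for $j\le2$. Summing over the cubes of generation $n$ that meet $X'$, define

$$g_n(x)=\sum_Q\chi_Q(x)\langle w_Q,x-x_Q\rangle .$$

Then $|g_n|+|\nabla g_n|\le C8^{-n}$ and $|\nabla^2g_n|\le C4^{-n}/\ell_n$. By (1), $\min(1,t/\ell_n)\le\omega(t)/\omega(\ell_n)$, so

$$|\nabla g_n(x)-\nabla g_n(x')|\le C4^{-n}\min\big(1,|x-x'|/\ell_n\big)\le C2^{-n}\omega(|x-x'|).$$

Hence $g=\sum_{n\ge n_0}g_n$ belongs to $C^{1,\omega}$. At $x\in X'$ the gradients telescope to $v(x)$. Finally, $g_n$ is supported within $\sqrt p\,\ell_n$ of $X'$. So $g$ is $C^\infty$ outside $X'$, and is supported in $U$ when $n_0$ is large. ∎

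### A.5 Proof of Theorems 1 and 2

Put $\varepsilon'=\varepsilon/(4r+4)$. Choose $d$ and a cloud $G_0$ carrying all but $\varepsilon'$ of the law of $(c,x_0)$. Roughness gives

$$\omega_{2r}(t)\ge(A\log\log1/t)^{-A}$$

for small $t$, so $\Lambda$-readable clouds are $\omega_{2r}$-readable.

We construct clouds $G_j$ with bases $X_j$. For $j=0,\dots,2r$, choose $R_j$ such that

$$X_0\cup\dots\cup X_j\subset[-dR_j,dR_j]^p,$$

and let $\pi_j(x)\in\mathbb R^2$ consist of the first two coordinates of $x/R_j$. The image of $G_j$ under $(c,x)\mapsto(c,\pi_j(x))$ is a standard cloud. Apply Proposition 2 to it if $j=0$, and Proposition 3 with $\varphi=\omega_{2r-j}$ otherwise. Pulling back gives an $\varepsilon'$-subcloud $G_j'$ and, on its base, the field

$$v_j(x)=R_j\big(1,V(\pi_j(x)),0,\dots,0\big).$$

Let $G_{j+1}=\Phi_{v_j}(G_j')$, with the image measure. By (1), dilations do not affect readability. So the planar projection of $G_{j+1}$ is $\omega_{2r-j}$-readable, as the next step requires. The first coordinate on $X_{j+1}$ is at least $3dR_j$, so the sets $X_j$ are pairwise disjoint.

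The last cloud $G_{2r+1}$ is $\mathrm{id}$-readable. Thus $c=\phi(x)$ on it, for a Hölder function $\phi\ge4d$. Choose $z$ outside all the $X_j$ and set

$$v_{2r+1}(x)=(z-x)/\phi(x).$$

This Hölder field sends every $(c,x)\in G_{2r+1}$ to $(c,z)$.

Since the exponent of $\omega$ tends to $0$, all the fields $v_j$ satisfy the hypothesis of Proposition 4. Take pairwise disjoint neighborhoods $U_j$ of $X_j$ and $U$ of $z$. Apply Proposition 4 to $-v_j/\alpha_j$ and the projected measure, obtaining $g_j$ supported in $U_j$. Let $f$ be the sum of the $g_j$ and of a smooth function, compactly supported in $U$, with nonzero gradient at $z$.

We have discarded $4r+4$ sets of mass at most $\varepsilon'$. For every remaining $(c,x_0)$, the algorithm satisfies $x_{j+1}=x_j+cv_j(x_j)$ for $j\le2r+1$. Hence $x_{2r+2}=z$, where AD returns $0$.

The fields $v_j$ never vanish, so $f$ is $C^\infty$ near each of its critical points. By Sard's theorem its critical values form a null set. ∎

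## B Avoidance

The map $\Pi(c,x)=(1/c,x/c)$ is a smooth involution of $\{c>0\}$, so it is bi-Lipschitz on compact subsets. It satisfies

$$\Pi\Phi_v(c,x)=(0,v(x))+c^{-1}(1,x).\tag{8}$$

As $c$ varies, distinct starting points thus give lines with distinct directions.

**Lemma 2 (Pulling back thin sets).** *Assume (3) in $\mathbb R^{p+1}$. Let $Q=[c_0,1]\times[-R,R]^p$ with $c_0>0$, and let $v$ satisfy $|v(x)-v(x')|\le C\omega(|x-x'|)$ on bounded sets. For $E\subset Q$, put $E'=Q\cap\Phi_v^{-1}(E)$. Then, for small $\delta$ and $\rho=\omega(\delta)$,*

$$|N_\delta(E')|^{K+1}\le C\,\Theta(\rho)\,|N_{C\rho}(E)| .$$

**Proof:** Let $m=|N_\delta(E')|$, which we may assume positive. Since $\delta\le\rho$, the map $\Phi_v$ sends $N_\delta(E')$ into $N_{C\rho}(E)$.

By Fubini's theorem, the points $x$ for which $\{c:(c,x)\in N_\delta(E')\}$ has length at least $m/C$ form a bounded set of measure at least $m/C$. Among them we can choose at least $m\rho^{-p}/C$ points whose directions $(1,x)$ are $\rho$-separated. By (8), for each chosen $x$, the set $\Pi(N_{C\rho}(E))$ meets a line of direction $(1,x)$ in a set of length at least $m/C$.

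Cover $\Pi(N_{C\rho}(E))$ by a bounded number of balls of radius $1/4$. By pigeonholing, one ball contains length at least $m/C$ of these intersections for at least $m\rho^{-p}/C$ of the lines.

On each such line take the unit segment centered at the midpoint of its chord in this ball, and let $T$ be its $\rho$-neighborhood. These tubes lie in the concentric unit ball. Let $Y(T)$ be the $\rho$-neighborhood of the part of the chord lying in $\Pi(N_{C\rho}(E))$. Then

$$|Y(T)|\ge\frac mC|T|,\qquad\sum|T|\ge\frac mC,\qquad\bigcup Y(T)\subset\Pi(N_{C'\rho}(E)).$$

Inequality (3) gives the result. ∎

**Proof of Theorem 3:** The set $\Sigma$ is a countable union of compact pieces $Z$ of $C^1$ graphs, each with $|N_\delta(Z)|\le C\delta$ for small $\delta$.

Step $j$ of (2) has the form $x_{j+1}=x_j+cv_j(x_j)$, where $-v_j/\alpha_j$ is an average of brick gradients. For each $j$ there are finitely many such fields, all defined on the whole of $\mathbb R^p$.

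Fix $N$, fields $v_0,\dots,v_{N-1}$, a piece $Z$, and a box $Q$ as in Lemma 2 with rational $c_0,R$. Set

$$E_N=Q\cap(\mathbb R\times Z),\qquad E_j=Q\cap\Phi_{v_j}^{-1}(E_{j+1}).$$

Every $(c,x_0)$ that reaches $\Sigma$ for some mini-batches belongs to one of these countably many sets $E_0$. It suffices to prove $|E_0|=0$. We have $|N_\delta(E_N)|\le C\delta$, which settles $N=0$.

(1) Let $\omega(t)=t^\theta$, and suppose $|N_\delta(E_{j+1})|\le C\delta^\eta$ for some $\eta>0$ and all small $\delta$. Use $(\mathrm K_{p+1})$ with $\varepsilon=\eta/2$. Lemma 2 gives

$$|N_\delta(E_j)|\le C\delta^{\theta\eta/(2K+2)}.$$

By downward induction, $|N_\delta(E_0)|\to0$.

(2) Lemma 2 and (1) give, by induction on $j$,

$$|N_\delta(E_{N-j})|\le C(\log1/\delta)^j\,\omega_j(\delta)^{(K+1)^{-j}}$$

for small $\delta$. If $|E_0|>0$, the case $j=N$ yields

$$\omega_N(\delta)\ge C^{-1}(\log1/\delta)^{-N(K+1)^N}$$

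for all small $\delta$. Then $\omega$ is rough, contrary to the assumption. ∎

**Proof of Proposition 1:** We use [7, Theorem 4.2 and Lemma 5.2]. These results concern a locally Lipschitz function whose Clarke subdifferential satisfies the chain rule along absolutely continuous curves and whose noncritical values are dense. They state that an almost surely bounded stochastic subgradient sequence has almost surely only critical accumulation points. The steps must be square summable and not summable. The noise must be a martingale difference with conditional variance bounded by a locally bounded function of the iterate.

The function $J$ is a continuous selection of $C^1$ functions, so it is locally Lipschitz and satisfies the chain rule [16, Fact 2.3 and Theorem 3.2]. By safety, for almost every $(c,x_0)$ the iterates avoid $\Sigma$. The conditional mean of the mini-batch gradient is then $\nabla J(x_k)$, which is a Clarke subgradient. The variance bound holds because the brick gradients are continuous. ∎

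## C From a small Kakeya set to a Hölder trap

**Proof of Theorem 4:** Suppose a Kakeya set $\mathcal K\subset\mathbb R^{1+q}$ has upper Minkowski dimension less than $1+q$. We build a Hölder field that produces an $\mathrm{id}$-readable cloud in one step.

*A thin family of lines.* The dilate $2\sqrt{1+q}\,\mathcal K$ contains, for each $y\in[0,1)^q$, a segment of direction $(1,y)$ whose first coordinate covers a unit interval with integer endpoints. So a finite union of translates of this dilate contains segments

$$\{(\tau,a(y)+\tau y):\tau\in[1,2]\},\qquad y\in[0,1)^q,$$

with $a$ bounded. Applying $\Pi$, we find that

$$E=\{(c,y+ca(y)):c\in[\tfrac12,1],\ y\in[0,1)^q\}$$

satisfies $|N_\delta(E)|\le\delta^{2\eta}$ for some $\eta>0$ and all small $\delta$. Let $E_c\subset\mathbb R^q$ denote its slices.

*A random field.* Fix an integer $D\ge(2q+1)/\eta$. Let $1/\rho_1$ be a large integer, and put $\delta_n=\rho_n^D$ and $\rho_{n+1}=\rho_n^{D+1}$. Let $a_n$ be the $\mathbb Z^q$-periodic function equal to $a(y_0)$ on each cube $y_0+[0,\delta_n)^q$ with $y_0\in\delta_n\mathbb Z^q\cap[0,1)^q$.

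With $\xi_n,w_n$ independent and uniform in $[0,1)^q$, define

$$W(y)=(4,0,\dots,0)+\sum_{n\ge1}\rho_n\big(a_n(Y_n)+w_n\big),\qquad Y_n=y/\rho_n+\xi_n .$$

Let $W_{<n}$ be the same expression with the sum restricted to indices below $n$. Its values lie in a set $\mathcal W_n$ that depends only on $w_1,\dots,w_{n-1}$ and has at most $\prod_{l<n}\delta_l^{-q}\le\rho_n^{-q}$ elements.

Let $c,c',\bar c\in[\frac12,1]$, and suppose

$$|y+cW(y)-y'-c'W(y')|\le\rho_{n+1},\qquad|\bar c-c'|\le\rho_{n+1}.$$

Dividing by $\rho_n$ and writing $b=W_{<n}(y')\in\mathcal W_n$, we get

$$(c-\bar c)w_n+Y_n+ca_n(Y_n)+\frac{cW_{<n}(y)-\bar c\,b}{\rho_n}\ \in\ N_{C_0\delta_n}(E_{\bar c})+\mathbb Z^q .\tag{9}$$

Indeed, the left side equals $Y_n'+\bar c\,a_n(Y_n')+O(\delta_n)$. The constant $C_0$ depends only on $q$ and $\sup|a|$.

Let

$$\Gamma_n=\{c\in[\tfrac12,1]:|N_{C_0\delta_n}(E_c)|\le\delta_n^\eta\}.$$

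By Markov's inequality, its complement in $[\frac12,1]$ has length at most $C\delta_n^\eta$. For small $\rho_1$, the intersection $\bigcap_n\Gamma_n$ contains a compact set $\Gamma$ of length at least $1/4$. Choose a $\rho_{n+1}$-net $\mathcal N_n\subset\Gamma$ of $\Gamma$ with at most $1/\rho_{n+1}$ points.

Fix $(c,y)$, and fix $\bar c\in\mathcal N_n$ with $|c-\bar c|\ge\rho_n$. In (9), only the first term depends on $w_n$, and it is uniform on a cube of side $|c-\bar c|<1$. So the probability that (9) holds for some $b\in\mathcal W_n$ is at most

$$\rho_n^{-q}\cdot\rho_n^{-q}\cdot\delta_n^\eta\le\rho_n .\tag{10}$$

*Independent copies.* Let $p=q(D+2)$. Define $v$ on $\mathbb R^p$ by applying independent copies of $W$ to the $D+2$ blocks of coordinates. Give $G=\Gamma\times[0,1]^p$ Lebesgue measure.

Call $(c,x)\in G$ bad if, for some $n$, one of the following holds:

- in some block, $Y_n$ is within $\delta_n^2$ of the boundary of its $\delta_n$-cube;
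- for some $\bar c\in\mathcal N_n$ with $|c-\bar c|\ge\rho_n$, the event estimated in (10) occurs in every block.

For each $n$, the first event has probability at most $C\delta_n$. The second has probability at most $\rho_{n+1}^{-1}\rho_n^{D+2}=\rho_n$. For small $\rho_1$, the discarding principle gives a compact $G'\subset G$ of positive measure without bad points.

For two points of $G'$ with $|x-x'|<\rho_n^{2D+1}$, the first $n$ terms of each series agree. So $|v(x)-v(x')|\le C\rho_{n+1}$, and $v$ is Hölder of exponent $1/(2D+1)$ on the base of $G'$.

Now suppose $|x+cv(x)-x'-c'v(x')|\le\rho_{n+1}$, and take $\bar c\in\mathcal N_n$ within $\rho_{n+1}$ of $c'$. Then (9) holds in every block. Since $(c,x)$ is not bad, $|c-\bar c|<\rho_n$, and so

$$|c-c'|\le2\rho_n=2\rho_{n+2}^{1/(D+1)^2}.$$

Hence $\Phi_v(G')$ is $\mathrm{id}$-readable: on it, $c=\phi(x)$ for a Hölder function $\phi$.

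*Landing.* For small $\rho_1$ the first coordinate of $v$ is at least $3$, so the bases of $G'$ and $\Phi_v(G')$ are disjoint. Choose $z$ outside both. The fields $v$ and $(z-x)/\phi(x)$ are Hölder with a common exponent $\theta\in(0,1]$.

Apply Proposition 4 with $\omega(t)=t^{\theta/4}$ and assemble $f$ as in Section A.5. We obtain $f\in C^{1,\omega}$ with $\nabla f(z)\ne0$, such that gradient descent on $P_{f,z}$ has $x_2=z\in\Sigma$ for a set of $(c,x_0)$ of positive measure. This Hölder modulus is therefore not safe in dimension $p$. ∎
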